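# Conflicting Criteria in Bilevel Split Variational Inequalities: When Fixed Weights Are the Only Well-Posed First-Order Compromise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-space bilevel split variational inequality, each of several classes applies its own strongly monotone criterion to a linear image $T_ix$ of a common lower-level equilibrium $x$. When the criteria conflict, the problem has no solution. This paper determines when a weighted sum is the only possible first-order repair. A *compromise rule* is an arbitrary relation between $x$ and the residuals of the classes at $x$, with no continuity, linearity or monotonicity imposed. It is *well posed* if it accepts zero residuals and gives exactly one solution on every consistent instance satisfying a constraint qualification. Suppose that the Hilbert space operators $T_i$ are jointly bounded below and do not separate into independent groups. It is proved that every well-posed rule is a weighted sum with fixed positive weights if and only if every nonempty proper group of classes shares at least two dimensions with the others. Under this condition, the result characterises Rosen's normalised equilibrium for shared linear equations. It also yields a Roberts-type theorem for continuous, non-bossy and unanimous mechanisms in which classes report quadratic costs and affine constraints.

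*Key words and phrases.* Bilevel split inverse problems, variational inequalities, equilibrium selection, matroid intersection, multi-class traffic.

## 1. Introduction

### 1.1. Background

A transportation network shared by several user classes usually has many equilibrium route flows, and different policy objectives favour different ones. Alakoya, Moutari, Mewomo and Adeniran [1] proposed the *Multi-Space Bilevel Split Variational Inequality Problem* (MSBSVIP) to describe this choice. It asks for one equilibrium that satisfies the planner's criterion and, in separate image spaces, the criterion of each class.

Such an equilibrium need not exist (Example 3.1), so competing objectives require a compromise. One may add the criteria with fixed weights. One might prefer to normalise them, cap their influence, or give more weight to the class that is currently least satisfied. Which of these choices define a problem with exactly one solution? This paper shows that a single number, computed from the split operators, decides whether there is any alternative to fixed weights.

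### 1.2. Literature Review

Split variational inequalities were introduced by Censor, Gibali and Reich [5]. Inconsistent split problems are commonly relaxed by weighting, as in [4] and in the variational inequality model of Combettes and Woodstock [6]. Rosen [15] used fixed weights to select an equilibrium in games with shared constraints; see also [8]. These works study what weighting achieves. The question here is whether it is necessary.

The closest necessity result known to the author is due to Boudou, Le Bars, Gupta and Bellet [2]. They show that, in dimension greater than one, a map aggregating gradients preserves monotonicity for all convex losses only if it is positively affine. There, all criteria act on the same space, and the aggregate is an explicit function required to be monotone. Here the spaces differ, the rule is an arbitrary position-dependent relation, and only unique solvability is required. On the other hand, the rule must also handle constraints. The main new difficulty is that any two classes may share at most one variable, while the system as a whole still forces fixed weights.

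A related line of work starts with Roberts' theorem [14] that truthful mechanisms on unrestricted domains with at least three outcomes are affine maximisers. Versions for various restricted domains appear in [3, 9, 11].

Several ideas in the proof have earlier sources. The category argument follows Fort [7]. The elementary step that turns parallel increments into a constant factor is classical and also appears in [2]. The first assertion of Lemma 4.6 is a form of Tutte's linking theorem [17]. A rank-two condition on cuts occurs in a different rigidity theorem of Loewy [10].

### 1.3. Contribution of this Paper

Assume that the split operators are jointly bounded below. Let $\kappa$ be the least number of dimensions shared by a group of classes and its complement, as defined in (3.5).

1. If $\kappa\ge2$, every well-posed compromise rule is a weighted sum with constant positive weights. No regularity of the rule is assumed, and the spaces may be infinite-dimensional.
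2. If $\kappa=1$, there is a well-posed rule that is not a weighted sum.
3. For the MSBSVIP with nonzero split operators, weighted sums are the only well-posed rules extending the model exactly when every class operator has rank at least two.
4. For $\kappa\ge2$ in finite dimensions, characterisations follow of normalised equilibria and of truthful mechanisms satisfying conditions (M1)–(M4) in Section 5.3.

Section 2 collects the tools, and Section 3 formulates the problem. The main theorem is proved in Section 4. Sections 5 and 6 contain applications and traffic examples, and Section 7 concludes.

## 2. Tool Box

All Hilbert spaces are real. The orthogonal projection onto a closed subspace $U$ is $P_U$, and the normal cone of a closed convex set $S$ is $\mathcal N_S$. Write $VI(S,F)=\{x\in S:0\in Fx+\mathcal N_S(x)\}$. An operator $F$ is *strongly monotone* if $\langle Fx-Fx',x-x'\rangle\ge\delta\|x-x'\|^2$ for some $\delta>0$.

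**Lemma 2.1.** [18] *If $S$ is nonempty, closed and convex, and $F$ is Lipschitz continuous and strongly monotone, then $VI(S,F)$ is a singleton.*

The next facts are standard consequences of the open mapping theorem.

**Lemma 2.2.** *Let $L$ be a bounded linear operator between Hilbert spaces. If its range has finite codimension, then the range is closed. If its range is closed, then $\operatorname{ran}L^*=(\ker L)^\perp$.*

A subset of a Euclidean space is *residual* if its complement is a countable union of nowhere dense sets. Residual sets are dense.

**Lemma 2.3** (Kuratowski–Ulam [13]). *If $\Omega\subset\mathbb R\times\mathbb R^n$ is residual, then $\{z:(t,z)\in\Omega\}$ is residual for a residual set of $t$.*

A finite matroid on $\mathcal X$ with rank function $r$ is *connected* if $r(X)+r(\mathcal X\setminus X)>r(\mathcal X)$ for every nonempty proper subset $X$.

**Lemma 2.4.** [12, 16]

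(i) *Any two elements of a connected matroid lie in a common circuit.*

(ii) (Edmonds) *For matroids on $\mathcal E$ with rank functions $r_1,r_2$, the largest size of a common independent set is $\min_{X\subset\mathcal E}\{r_1(X)+r_2(\mathcal E\setminus X)\}$.*

The intermediate sets of the usual augmenting path algorithm will also be needed.

**Lemma 2.5.** *Let $J$ be a common independent set of matroids $M,M'$ that is not of maximum size. There is a sequence $J=J_0,J_1,\dots,J_{2m+1}$, obtained by alternately adding and deleting one element, such that every $J_t$ is independent in $M$, while $J_0,J_2,\dots,J_{2m}$ and $J_{2m+1}$ are also independent in $M'$.*

*Proof.* Take a shortest augmenting path $e_0,f_1,e_1,\dots,f_m,e_m$ [16, Section 41.2]. Thus $J+e_0$ and $J-f_k+e_k$ are independent in $M$, while $J-f_k+e_{k-1}$ and $J+e_m$ are independent in $M'$. The path has no shortcuts, so the unique matching theorem [16, Theorem 39.13] applies to each initial segment. It shows that
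$$J-\{f_1,\dots,f_k\}+\{e_1,\dots,e_k\},\qquad J-\{f_1,\dots,f_k\}+\{e_0,\dots,e_{k-1}\}$$
are independent in $M$ and $M'$, respectively. By minimality, $J$ spans $e_1,\dots,e_m$ in $M$ and $e_0,\dots,e_{m-1}$ in $M'$. Hence $e_0$ can be added to the first set, and $e_m$ to the second when $k=m$. Adding and deleting the elements of the path in order gives the sequence. ∎

## 3. Problem Formulation

Let $[N]=\{0,1,\dots,N\}$ with $N\ge1$. The following is assumed throughout.

**Assumption A.** The operators $T_i:H\to H_i$, $i\in[N]$, are bounded and linear, and $\sum_i\|T_ix\|^2\ge c\|x\|^2$ for some $c>0$ and all $x\in H$.

This holds in [1], where $T_0$ is the identity. In general, no class is required to observe all of $x$.

### 3.1. The Multi-Space Bilevel Problem

An *instance* consists of closed convex sets $S_i\subset H_i$ and Lipschitz continuous, strongly monotone operators $F_i:H_i\to H_i$ such that
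$$\Psi=\{x\in H:T_ix\in S_i\text{ for all }i\in[N]\}\ne\emptyset.$$
In [1], $S_i=VI(C_i,A_i)$ for Lipschitz continuous pseudomonotone operators $A_i$. These sets are closed and convex, and every nonempty closed convex set arises by taking $A_i=0$. When $T_0=I$, the MSBSVIP asks for
$$x\in VI(\Psi,F_0),\qquad T_ix\in VI(S_i,F_i)\quad(i\ge1).\tag{3.1}$$

**Example 3.1.** Take $N=1$, $T_0=T_1=I$, $S_0=S_1=H$, $F_0x=2x$ and $F_1x=2(x-a)$, where $a\ne0$. Then (3.1) requires both $x=0$ and $x=a$. The existence assertion in [1, Theorem 4.8] therefore needs a compatibility assumption on the criteria.

### 3.2. Compromise Rules

The *residual set* of class $i$ at $x\in\Psi$ is
$$R_i(x)=F_iT_ix+\mathcal N_{S_i}(T_ix).$$
It contains zero exactly when $T_ix\in VI(S_i,F_i)$. An instance is *regular* if it satisfies the constraint qualification
$$\mathcal N_\Psi(x)=\sum_iT_i^*\mathcal N_{S_i}(T_ix)\qquad(x\in\Psi).\tag{3.2}$$
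For example, finite-dimensional instances with polyhedral $S_i$ are regular.

**Definition 3.2.** A *compromise rule* is any set $G\subset H\times\prod_iH_i$. A *$G$-solution* of an instance is a point $x\in\Psi$ such that $(x,y)\in G$ for some $y\in\prod_iR_i(x)$. The rule is *well posed* if:

- **(W1)** $(x,0)\in G$ for every $x\in H$;
- **(W2)** every regular instance has exactly one $G$-solution.

For positive numbers $w_i$, the *weighted rule* is
$$G_w=\Big\{(x,y):\sum_iw_iT_i^*y_i=0\Big\}.\tag{3.3}$$
By (3.2), its solution set on a regular instance is
$$VI\Big(\Psi,\sum_iw_iT_i^*F_iT_i\Big).\tag{3.4}$$
Assumption A and Lemma 2.1 show that $G_w$ is well posed.

**Remark 3.3.**

- Definition 3.2 allows weights depending on $x$ and on all residuals, normalisation, clipping, medians and implicit conditions.
- The same rule must serve every instance, and it sees the data only through the residuals. Concepts that use objective values or the global shape of $\Psi$ are outside the definition.
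- A rule is determined by its solutions. Indeed, $(x,y)\in G$ exactly when $x$ is a $G$-solution for $S_i=H_i$ and $F_iz=y_i+z-T_ix$.

Only simple instances are needed to prove necessity. A *test instance* has $F_iz=c_i(z-a_i)$ with $c_i>0$, and either all $S_i=H_i$ or all $S_i$ are finite-dimensional affine subspaces.

Test instances are regular. This is clear in the first case. In the second, let $L_i$ be the direction space of $S_i$. Assumption A gives $\sum_iT_i^*H_i=H$, so $\sum_iT_i^*L_i^\perp$ has finite codimension. It is closed by Lemma 2.2, and therefore equals $(\bigcap_iT_i^{-1}L_i)^\perp=\mathcal N_\Psi(x)$.

### 3.3. The Coupling Number

For $Q\subset[N]$, put $\bar Q=[N]\setminus Q$ and $K_Q=\bigcap_{i\in Q}\ker T_i$. The *coupling number* is
$$\kappa=\min_{\emptyset\ne Q\ne[N]}\dim\big(H/(K_Q+K_{\bar Q})\big)\in\{0,1,2,\dots,\infty\}.\tag{3.5}$$
In finite dimensions, the dimension in (3.5) counts the independent linear quantities observed by both $Q$ and $\bar Q$. If $\kappa=0$, every instance separates into two independent problems. The case of interest is $\kappa\ge1$.

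## 4. Rigidity Analysis

The proof first shows that two classes interacting in two dimensions must trade residuals at a constant rate. This rate is then carried to one-dimensional interactions, along chains supplied by matroid intersection.

In Sections 4.1 and 4.2, $G$ satisfies (W1) and has exactly one solution on every test instance.

### 4.1. Restriction to Flats

A *flat* is a finite-dimensional subspace $U\subset H$ with $U=\bigcap_iT_i^{-1}(T_iU)$. Every finite-dimensional subspace $U_0$ lies in the flat $\bigcap_iT_i^{-1}(T_iU_0)$, which is finite-dimensional by Assumption A. For a flat $U$ and $x\in H$, define
$$E_i^U=P_UT_i^*H_i,\qquad \Gamma^U(x)=\{(P_UT_i^*y_i)_{i\in[N]}:(x,y)\in G\}.$$
The space $E_i^U$ is the orthogonal complement of $U\cap\ker T_i$ in $U$. For flats $U'\subset U$, projection in each coordinate gives $\Gamma^{U'}(x)=P_{U'}\Gamma^U(x)$.

**Lemma 4.1.** *Let $U$ be a flat, $W$ a coset of $U$, and $a_i\in H_i$. Put $h_i(x)=P_UT_i^*(T_ix-a_i)$.*

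(i) *Let $x,x'\in W$, $u=x-x'\ne0$, $g\in\Gamma^U(x)$ and $g'\in\Gamma^U(x')$. Then some $i$ satisfies $T_iu\ne0$ and $\langle g_i-g_i',u\rangle\le0$.*

(ii) *There is $x\in W$ with $(h_i(x))_i\in\Gamma^U(x)$.*

(iii) *Let $L_i\subset E_i^U$ be subspaces with $\sum_iL_i=U$. For every $x\in H$, there is $g\in\Gamma^U(x)$ with $g_i\in h_i(x)+L_i$ for all $i$.*

*Proof.* (i) Suppose not, and let $(x,y),(x',y')\in G$ give $g,g'$. Set
$$S_i=T_ix+\mathbb RT_iu,\qquad F_iz=y_i+c_i(z-T_ix),$$
where $c_i=\langle y_i-y_i',T_iu\rangle/\|T_iu\|^2>0$ if $T_iu\ne0$, and $c_i=1$ otherwise. Then $y_i\in R_i(x)$ and $y_i'\in R_i(x')$. This test instance has two solutions, a contradiction.

(ii) Take $S_i=T_iW$ and $F_iz=z-a_i$. Then $\Psi=W$, and $P_UT_i^*$ vanishes on $(T_iU)^\perp$. The $G$-solution is the required point.

(iii) Put $U_i=U\cap L_i^\perp$, which contains $U\cap\ker T_i$. Take $S_i=T_i(x+U_i)$ and $F_iz=z-a_i$. Since $U$ is a flat, $\Psi=x+\bigcap_iU_i=\{x\}$. Thus $x$ is a $G$-solution. Finally, $P_UT_i^*$ maps $(T_iU_i)^\perp$ into $L_i$. ∎

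### 4.2. Exchange Rates between Two Classes

Fix $j\ge1$. A *channel* is a flat $U$ such that
$$E_0^U+E_j^U=U,\qquad D^U:=E_0^U\cap E_j^U\ne\{0\}.$$
The first condition says that $U\cap\ker T_0\cap\ker T_j=\{0\}$. The *width* of the channel is $\dim D^U$. For $\omega>0$, put
$$Y_\omega^U=\{(\omega d,-d):d\in D^U\}.$$
A coset $W$ of $U$ *has rate $\omega$* if, for every $x\in W$, the set $\Gamma^U(x)$ is invariant under adding elements of $Y_\omega^U$ to the coordinates $(g_0,g_j)$.

For a *background* $a=(a_i)_{i\ne0,j}$ with $a_i\in H_i$, define
$$\Sigma_a^U(x)=\{(g_0,g_j):g\in\Gamma^U(x),\ g_i=P_UT_i^*(T_ix-a_i)\text{ for }i\ne0,j\}.$$
These sets are nonempty by Lemma 4.1(iii). Every element of $\Gamma^U(x)$ occurs for some background. The superscript $U$ is omitted when it is fixed.

Let $x,x'\in W$ and $u=x-x'\ne0$. Suppose that $\|T_iu\|>\|a_i-a_i'\|$ for every $i\ne0,j$ with $T_iu\ne0$; this is automatic when $a=a'$. The index in Lemma 4.1(i) must then be $0$ or $j$. Hence
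$$\min\{\langle p-p',u\rangle,\langle q-q',u\rangle\}\le0\quad\text{for }(p,q)\in\Sigma_a(x),\ (p',q')\in\Sigma_{a'}(x').\tag{4.1}$$
Under the same condition, (4.1) has the following consequence.

**(C)** *Let $d\in D$ and $\langle d,u\rangle\ne0$. If $\Sigma_a(x)$ and $\Sigma_{a'}(x')$ contain lines with directions $(\omega d,-d)$ and $(\omega'd,-d)$, respectively, then $\omega=\omega'$.*

Indeed, otherwise the pair of inner products in (4.1) would take every value in $\mathbb R^2$. In particular, a coset has at most one rate.

**Lemma 4.2.** *Let $W$ be a coset of a channel, and let $a$ be a background. There is a residual set $\Omega(a,W)\subset W$ at whose points $x$ the following hold.*

(i) *Every difference $(p,q)$ of two elements of $\Sigma_a(x)$ satisfies $0\in\operatorname{conv}\{p,q\}$.*

(ii) *For $\sigma\in\Sigma_a(x)$, the set $\Sigma_a(x)-\sigma$ lies in $D\times D$ and projects onto both factors.*

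*Proof.* For $O$ in a countable base of open subsets of $E_0\times E_j$, let $W_O=\{x\in W:\Sigma_a(x)\cap O\ne\emptyset\}$. Remove from $W$ the boundaries of all the closed sets $\overline{W_O}$. The remaining set $\Omega(a,W)$ is residual. If $x\in\Omega(a,W)\cap W_O$, then $W_O$ is dense in a neighbourhood of $x$.

Suppose that (i) fails for $\sigma-\sigma'$. By separation, both components of $\sigma-\sigma'$ have positive inner product with some $u\in U$. This persists when $\sigma$ varies in a small basic neighbourhood $O$ and $u$ varies in a small open cone $\Lambda$. The set $W_O$ meets $x+\Lambda$, contradicting (4.1).

Apply Lemma 4.1(iii) with $L_0=E_0$, $L_j=E_j\cap D^\perp$ and all other $L_i=\{0\}$. It shows that $P_Dq$ takes every value in $D$ as $(p,q)$ ranges over $\Sigma_a(x)$. The same holds for $P_Dp$ by symmetry.

It remains to show that every difference $(p,q)$ lies in $D\times D$. If both entries are nonzero, they are parallel by (i), so both lie in $D$. If $q=0$, compare the two elements with a third whose second coordinate differs from theirs by $q_1\ne0$. By (i), both resulting first-coordinate differences lie in $\mathbb Rq_1$. Thus $p\in E_0\cap E_j$. The case $p=0$ is symmetric. ∎

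The next lemma passes from a dense set of points to every point. It is the reason that no continuity of $G$ is needed.

**Lemma 4.3.** *Let $W$ be a coset of a channel. Suppose that, for every background $a$, there is a dense set $\Delta_a\subset W$ such that $\Sigma_a(x)$ contains a coset of $Y_{\omega(a,x)}$ for each $x\in\Delta_a$, with $\omega(a,x)>0$. Then $W$ has a rate.*

*Proof.* Let $x\in\Delta_a$ and $x'\in\Delta_{a'}$. Choose $x''\in\Delta_a$ such that neither $x''-x$ nor $x''-x'$ is orthogonal to $D$, and
$$\|T_i(x''-x')\|>\|a_i-a_i'\|\quad\text{whenever }i\ne0,j\text{ and }T_iU\ne\{0\}.$$
These conditions define a nonempty open subset of $W$. Two applications of (C) give $\omega(a,x)=\omega(a',x')$. Denote the common value by $\omega$.

Fix $a$. Call $p+\omega q$ a *value at $x$* if $(p,q)\in\Sigma_a(x)$. For $x\in\Delta_a$, let $\beta(x)$ be the common value on the given coset. If $v'$ is a value at any $x'\in W$, then
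$$\langle\beta(x)-v',x-x'\rangle\le0\quad\text{for }x\in\Delta_a\text{ with }x-x'\not\perp D.\tag{4.2}$$
To see this, move along the coset until the two inner products in (4.1) are equal.

It is claimed that any values $v',v''$ at any points $x',x''\in W$ satisfy
$$\langle v''-v',x''-x'\rangle\le0.\tag{4.3}$$
Let $m=(x'+x'')/2$. Choose a simplex in $W$ with $m$ in its interior, and a value at each vertex. Take $x_n\in\Delta_a$ converging to $m$ whose differences from the vertices, from $x'$ and from $x''$ are not orthogonal to $D$. Applying (4.2) at all vertices shows that $\beta(x_n)$ is bounded. For a cluster point $\beta$, (4.2) gives
$$\langle\beta-v',x''-x'\rangle\le0,\qquad\langle v''-\beta,x''-x'\rangle\le0.$$
Their sum is (4.3).

Now let $(p,q)\in\Sigma_a(x')$ and $d\in D$. Apply Lemma 4.1(ii), with $a_0,a_j$ chosen so that $h_0(x')=p+\omega d$ and $h_j(x')=q-d$. There is $u\in U$ with
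$$(p+\omega d+P_UT_0^*T_0u,\ q-d+P_UT_j^*T_ju)\in\Sigma_a(x'+u).$$
By (4.3), $\|T_0u\|^2+\omega\|T_ju\|^2\le0$. Since $U$ is a channel, $u=0$. Hence $(p+\omega d,q-d)\in\Sigma_a(x')$, as required. ∎

**Lemma 4.4.** *Every coset of a channel of width at least two has a rate.*

*Proof.* Let $x\in\Omega(a,W)$, and translate $\Sigma_a(x)$ so that it contains $(0,0)$. By Lemma 4.2, every element with second coordinate $q\ne0$ has the form $(-\omega q,q)$ with $\omega\ge0$, and every $q\in D$ occurs.

Take two such elements with linearly independent $q,q'$. Lemma 4.2(i) makes $\omega q-\omega'q'$ a multiple of $q-q'$, so $\omega=\omega'$. Since $\dim D\ge2$, the factor is the same for all elements with $q\ne0$.

If this factor were zero, surjectivity onto the first coordinate would give an element $(p,0)$ with $p\ne0$. Its difference from the element $(0,-p)$ would violate Lemma 4.2(i). Thus $\omega>0$, and Lemma 4.3 applies. ∎

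**Lemma 4.5.** *Let $U'\subset U$ be channels with $\dim U'=\dim U-1$. All cosets of $U$ have rates if and only if all cosets of $U'$ have rates. In that case, $x+U$ and $x+U'$ have the same rate for every $x$.*

*Proof.* The projection $P_{U'}$ maps $D^U$ into $D^{U'}$, and this map is nonzero. Otherwise $D^U$ would be the kernel of $P_{U'}$ on $U$. That kernel would then lie in both $E_0^U$ and $E_j^U$, giving $D^{U'}=P_{U'}D^U=\{0\}$.

Suppose that $x+U$ has rate $\omega$. The sets $\Gamma^{U'}$ on $x+U'$ are then invariant under $(\omega d,-d)$ for $d\in P_{U'}D^U$. If $U'$ has width one, this says that $x+U'$ has rate $\omega$. Otherwise it has a rate by Lemma 4.4, and that rate is $\omega$ by (C).

Conversely, suppose that all cosets of $U'$ have rates. By Lemma 4.4, it may be assumed that $U$ has width one. Then $P_{U'}$ is injective on $D^U$. Fix a coset $W$ of $U$ and a background $a$. By Lemma 2.3, the points
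$$x\in\Omega(a,W)\cap\Omega(a,x+U')$$
are dense in $W$. Take such a point, and let $\omega$ be the rate of $x+U'$.

If $(p,q)$ is a difference in $\Sigma_a^{U'}(x)$, then so is $(p+\omega d,q-d)$ for $d=(q-p)/(1+\omega)\in D^{U'}$. Both entries of this difference equal $(p+\omega q)/(1+\omega)$. Lemma 4.2(i) therefore gives $p+\omega q=0$.

Since $P_{U'}\Sigma_a^U(x)\subset\Sigma_a^{U'}(x)$, every difference $(p,q)$ in $\Sigma_a^U(x)$ satisfies
$$p+\omega q\in D^U\cap\ker P_{U'}=\{0\}.$$
By Lemma 4.2(ii), $\Sigma_a^U(x)$ is a full coset of $Y_\omega^U$. Lemma 4.3 completes the proof. ∎

### 4.3. Connecting the Channels

Call a flat $V$ *rich* if
$$\dim\Big(\sum_{i\in Q}E_i^V\cap\sum_{i\in\bar Q}E_i^V\Big)\ge2\qquad(\emptyset\ne Q\ne[N]).$$
This dimension equals the codimension of $(V\cap K_Q)+(V\cap K_{\bar Q})$ in $V$. If $\kappa\ge2$, choose for each $Q$ two vectors independent modulo $K_Q+K_{\bar Q}$. Every flat containing these finitely many vectors is rich.

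Fix a rich flat $V$ of dimension $n$. Choose bases $\mathcal E_i$ of $E_i^V$, let $\mathcal X$ be their disjoint union, and let $r$ denote linear rank. The bases can be chosen so that
$$r(X\cup X')=\min\{r(X)+|X'|,\ r(X\cup\mathcal E_i)\}\qquad(X\subset\mathcal X\setminus\mathcal E_i,\ X'\subset\mathcal E_i).$$
Independent Gaussian vectors in the spaces $E_i^V$ have this property almost surely.

It follows that $\lambda(X)=r(X)+r(\mathcal X\setminus X)-n$ is a concave function of $|X\cap\mathcal E_i|$ when the rest of $X$ is fixed. Put $\theta_i=|X\cap\mathcal E_i|/|\mathcal E_i|$. Applying concavity to each class in turn, and then richness, gives
$$\lambda(X)\ge2\Big(1-\prod_i\theta_i-\prod_i(1-\theta_i)\Big).\tag{4.4}$$
In particular, the matroid $\mathcal X$ is connected. It remains connected after adjoining any nonzero vector of $V$.

For $Z\subset\mathcal X$, put $U_Z=V\cap Z^\perp$. This is a flat, because each of its defining equations in $V$ depends on a single image $T_iv$.

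Fix $j\ge1$, and write $\mathcal A=\mathcal E_0\cup\mathcal E_j$ and $\mathcal E=\mathcal X\setminus\mathcal A$. For $Z\subset\mathcal E$, set
$$\ell(Z)=r(Z\cup\mathcal E_0)+r(Z\cup\mathcal E_j)-r(Z)-n.$$
Then $U_Z$ is a channel exactly when $r(Z\cup\mathcal A)=n$ and $\ell(Z)\ge1$, and its width is $\ell(Z)$. Let $\mathcal Z_j$ be the family of these sets $Z$.

**Lemma 4.6.**

(i) *Some $Z\in\mathcal Z_j$ has $\ell(Z)\ge2$.*

(ii) *Any two members of $\mathcal Z_j$ can be joined within $\mathcal Z_j$ by adding or deleting one element at a time.*

(iii) *The spaces $U_Z$, $Z\in\mathcal Z_j$, span $V$.*

*Proof.* For $k\in\{0,j\}$, let $M_k$ be the matroid on $\mathcal E$ with rank function $r(Z\cup\mathcal E_k)-|\mathcal E_k|$. Put
$$f(Z)=r(Z\cup\mathcal E_0)+r(Z\cup\mathcal E_j)-|Z|-n\le\ell(Z).$$
If $Z$ spans either matroid, then $r(Z\cup\mathcal A)=n$. Call $Z$ *full* if it spans both. Any set can be enlarged to a full set without decreasing $f$, by adding elements that raise one of the two ranks. On full sets, $f$ is a constant minus $|Z|$.

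(i) By Lemma 2.4(ii), a largest common independent set $Z$ satisfies $f(Z)=\lambda(X\cup\mathcal E_0)$ for some $X\subset\mathcal E$. This is at least two by (4.4). Enlarging $Z$ to a full set proves (i). It also shows that every smallest full set has $f\ge2$.

(ii) Start from $Z\in\mathcal Z_j$. Delete redundant vectors, keeping the span fixed, until $f(Z)=\ell(Z)\ge1$. Then enlarge $Z$ to a full set as above. All these sets belong to $\mathcal Z_j$.

The complements of full sets are the common independent sets of the dual matroids $M_0^*,M_j^*$. If $Z$ is not smallest, apply Lemma 2.5 to its complement, and take complements again. Each set in the resulting sequence spans $M_0$. It is either full of size $|Z|$, or has size $|Z|-1$ and rank deficiency at most one in $M_j$. Thus $f$ never falls below $f(Z)$. Repetition reaches a smallest full set within $\mathcal Z_j$.

It remains to join two smallest full sets. Let their complements be $J\ne J'$, and delete an element $e\in J\setminus J'$ from $J$. The corresponding full set still has $f\ge1$. Now apply Lemma 2.5 within the ground set $(J\cup J')-e$. This stays in $\mathcal Z_j$ and reaches a largest common independent set $J''$ with $|J''\setminus J'|<|J\setminus J'|$. Repetition reaches $J'$.

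(iii) It suffices to find, for every nonzero $v\in V$, a set $Z\in\mathcal Z_j$ whose span omits $v$. Adjoin $v$ as a new element. For a basis $B\subset\mathcal X$ of $V$, form a graph by joining every element outside $B$ to the basis elements in its expansion. This graph is connected, because the matroid is connected.

By (i), there are bases $B$ with $\ell(B\setminus\mathcal A)\ge2$. Choose one minimising the distance from $v$ to $\mathcal A$, and put $Z=B\setminus\mathcal A$.

If the distance is one, then $v\notin\operatorname{span}Z$.

If it is two, let $v,z,e$ be a shortest path, with $e\in\mathcal A$. Then $B-z+e$ is a basis and $\ell(Z-z)\ge\ell(Z)-1$. Hence $Z-z\in\mathcal Z_j$, and its span omits $v$.

Otherwise a shortest path begins $v,z,e,b$, with $z,e\in\mathcal E$. Since $z$ has no neighbour in $\mathcal A$, the hyperplane $\operatorname{span}(B-z)$ contains $\mathcal A\cup(Z-z)$. It contains neither $z$ nor $e$. Therefore $\ell(Z-z+e)=\ell(Z)$. In the basis $B-z+e$, the expansion of $v$ involves $b$, because the old expansion involved $z$ but not $b$. The later nonbasic vertices of the path are not adjacent to $z$, so their expansions are unchanged. The distance has decreased, a contradiction. ∎

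### 4.4. The Main Theorem

**Theorem 4.7.** *Let Assumption A hold.*

(i) *Suppose that $\kappa\ge2$. If a rule satisfies (W1) and has exactly one solution on every test instance, then it equals $G_w$ for positive weights that are unique up to a common factor.*

(ii) *If $\kappa=1$, there is a closed well-posed rule that is not a weighted rule.*

*Consequently, when $\kappa\ge1$, the well-posed rules are exactly the weighted rules if and only if $\kappa\ge2$.*

*Proof of (i).* Fix a rich flat $V$ and $j\ge1$. By Lemmas 4.4, 4.5 and 4.6(i)–(ii), every coset $x+U_Z$ with $Z\in\mathcal Z_j$ has a rate, and this rate does not depend on $Z$. As a function of $x$, the rate is constant along each $U_Z$. By Lemma 4.6(iii), it is constant on $V$. Call it $w_j$, and put $w_0=1$. It is claimed that
$$\sum_iw_ig_i=0\qquad(x\in V,\ g\in\Gamma^V(x)).\tag{4.5}$$

Let $B\subset\mathcal X$ be a basis of $V$, let $b\in B\cap\mathcal E_0$, and let $u$ span the line $U_{B-b}$. Put $I_u=\{i:T_iu\ne0\}$, which contains $0$, and define
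$$\Theta(x)=\{(\langle g_i,u\rangle)_{i\in I_u}:g\in\Gamma^V(x)\}.$$

For $j\in I_u\setminus\{0\}$, take $Z=B\setminus(\mathcal E_0\cup\mathcal E_j)$, so that $u\in U_Z$. Choose $e\in\mathcal E_j$ with $\langle e,u\rangle\ne0$. Let $e'$ be the part of its $B$-expansion supported on $\mathcal E_0$. Then
$$d=P_{U_Z}e'\in D^{U_Z},\qquad\langle d,u\rangle=\langle e,u\rangle\ne0.$$
Thus $Z\in\mathcal Z_j$. For $x\in V$, the set $\Theta(x)$ is therefore invariant under adding any multiple of $(w_j,-1)$ to its coordinates $0,j$.

By (W1), $0\in\Theta(x)$. It follows that $\Theta(x)$ contains the hyperplane $\sum_{i\in I_u}w_i\alpha_i=0$ for every $x\in V$. If some $\alpha\in\Theta(x)$ had positive weighted sum, it would exceed an element of $\Theta(x-u)$ in every coordinate. This contradicts Lemma 4.1(i). A negative sum is excluded by using $x+u$.

Hence $v=\sum_iw_ig_i$ is orthogonal to $u$. Equivalently, no element of $\mathcal E_0$ occurs in the expansion of $v$ in any basis $B\subset\mathcal X$. If $v\ne0$, Lemma 2.4(i) gives a circuit containing $v$ and an element of $\mathcal E_0$. Removing $v$ and extending to a basis gives a contradiction. This proves (4.5).

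The weights in (4.5) are determined by $w_0=1$. Indeed, for $Z\in\mathcal Z_j$ and nonzero $d\in D^{U_Z}$, the set $\Gamma^{U_Z}(0)$ contains the tuple with entries $(w_jd,-d)$ in positions $0,j$ and zeros elsewhere. Every flat containing $V$ is rich, and its relation (4.5) projects to $V$. All such flats therefore give the same weights.

Given $(x,y)\in G$ and $v\in H$, apply (4.5) in a flat containing $V$, $x$ and $v$. This yields $\sum_iw_i\langle y_i,T_iv\rangle=0$. Thus $G\subset G_w$.

Conversely, let $(x,y)\in G_w$, and take the test instance $S_i=H_i$, $F_iz=y_i+z-T_ix$. Its $G$-solution is a $G_w$-solution, and so equals $x$. Hence $(x,y)\in G$.

*Proof of (ii).* Choose $Q$ such that $K_Q+K_{\bar Q}$ has codimension one. This subspace is closed by Lemma 2.2, applied to the addition map. Let $\phi$ be a unit normal, so that $K_Q^\perp\cap K_{\bar Q}^\perp=\mathbb R\phi$. Write $y_Q=\sum_{i\in Q}T_i^*y_i\in K_Q^\perp$. With $\vartheta(t)=\max\{t,2t\}$, define
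$$G=\{(x,y):y_Q=t\phi,\ y_{\bar Q}=-\vartheta(t)\phi\text{ for some }t\in\mathbb R\}.\tag{4.6}$$
This set is closed and satisfies (W1).

Fix a regular instance. Suppose that $x,x'\in\Psi$ have residuals with
$$(y_Q,y_{\bar Q})=(t\phi,-s\phi),\qquad(y'_Q,y'_{\bar Q})=(t'\phi,-s'\phi).$$
For $u=x-x'$, strong monotonicity gives some $\delta>0$ with
$$(t-t')\langle\phi,u\rangle\ge\delta\sum_{i\in Q}\|T_iu\|^2,\qquad-(s-s')\langle\phi,u\rangle\ge\delta\sum_{i\in\bar Q}\|T_iu\|^2.\tag{4.7}$$
If $\operatorname{sign}(t-t')=\operatorname{sign}(s-s')$, both left sides must vanish, and $u=0$. Since $\vartheta$ is strictly increasing, there is at most one $G$-solution.

For existence, use weight $\rho\in\{1,2\}$ on $Q$ and weight one on $\bar Q$. The weighted solution $x_\rho$ has residuals with $y_Q=t_\rho\phi$ and $y_{\bar Q}=-\rho t_\rho\phi$. If $t_1\le0$, then $x_1$ is a $G$-solution. If $t_2\ge0$, then $x_2$ is one. Otherwise $t_2<0<t_1$, and (4.7) gives $x_1=x_2$. The residual sets at this point are convex. Taking one convex combination on $Q$ and another on $\bar Q$ gives $y_Q=y_{\bar Q}=0$. Thus (W2) holds.

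Finally, the operator $(T_i)_{i\in Q}$ vanishes on $K_Q$ and is bounded below on $K_{\bar Q}$. Its range is therefore closed, and Lemma 2.2 shows that $y_Q$ takes every value in $K_Q^\perp$. The same holds for $\bar Q$. Choose $y$ with $y_Q=\phi$ and $y_{\bar Q}=-2\phi$. Then $(0,y)\in G$ but $(0,-y)\notin G$, so $G$ is not a weighted rule. ∎

## 5. Applications

### 5.1. Multi-Space and Distributed Bilevel Split Problems

**Corollary 5.1.** *Let $T_0=I$ and $T_i\ne0$ for all $i$. Consider the rules that have exactly one solution on every regular instance and, on such instances, return the solution of (3.1) whenever it exists. Every weighted rule has these properties. There are no others if and only if $\operatorname{rank}T_i\ge2$ for all $i\ge1$.*

*Proof.* Here $\kappa=\min_{i\ge1}\operatorname{rank}T_i$. Adding the inequalities in (3.1) shows that a solution of (3.1) solves (3.4) for every $w$. The solution under (4.6) is always one of two weighted solutions, so that rule also extends (3.1). Any rule extending (3.1) satisfies (W1), as is seen by taking $S_i=H_i$ and $F_iz=z-T_ix$. Now apply Theorem 4.7. ∎

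In the distributed problem of [1, Section 5], the $T_i$ are successive compositions along a chain of spaces. There $\kappa$ is the rank of the longest composition.

### 5.2. Normalised Equilibria

Let player $i$ choose $z_i$ in a finite-dimensional space $H_i$, subject to shared linear equations $\sum_iB_iz_i=0$. Let $H$ be the solution space of these equations, and put $T_iz=z_i$.

**Corollary 5.2.** *Suppose that*
$$\dim\Big(\sum_{i\in Q}\operatorname{ran}B_i\cap\sum_{i\in\bar Q}\operatorname{ran}B_i\Big)\ge2\qquad(\emptyset\ne Q\ne[N]).$$
*Then every well-posed rule is Rosen's normalisation: for fixed $w_i>0$, it accepts $y$ exactly when a common multiplier $\mu$ satisfies $w_iy_i+B_i^*\mu=0$ for all $i$.*

*Proof.* The map $z\mapsto\sum_{i\in Q}B_iz_i$ sends $H$ onto the displayed intersection, with kernel $K_Q+K_{\bar Q}$. Thus $\kappa$ is the least of the displayed dimensions. Apply Theorem 4.7 and note that $H^\perp=\{(B_i^*\mu)_i\}$. ∎

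Unique solvability is needed here only for games with uncoupled quadratic costs and private affine constraints.

### 5.3. Classes That Report Their Criteria

Let all spaces be finite-dimensional. Class $i$ reports an affine subspace $S_i$ and a cost $f_i(z)=\frac{c_i}{2}\|z-a_i\|^2$ with $c_i>0$. Its cost outside $S_i$ is infinite. A *mechanism* assigns an outcome $\Phi\in\Psi$ and real payments to every profile with $\Psi\ne\emptyset$. Consider the following conditions.

- **(M1) Truthfulness.** No class can lower its cost at $T_i\Phi$ plus its payment by another report that keeps $\Psi$ nonempty.
- **(M2) Non-bossiness.** A change in the report of class $i$ that preserves $T_i\Phi$ also preserves $\Phi$.
- **(M3) Continuity.** The outcome is continuous in each $a_i$.
- **(M4) Unanimity.** If $S_i=H_i$ and $a_i=T_ix$ for all $i$, then $\Phi=x$.

The mechanism may use the whole of each report. Its first-order form is a consequence of these conditions.

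**Theorem 5.3.** *If $\kappa\ge2$ and (M1)–(M4) hold, there are fixed $w_i>0$ such that $\Phi$ always minimises $\sum_iw_if_i(T_ix)$ over $\Psi$.*

*Proof.* Fix consistent reports of all classes except $i$, and put $A=T_i\big(\bigcap_{k\ne i}T_k^{-1}S_k\big)$. Class $i$ can obtain any $z\in A$ by reporting $S_i=\{z\}$. By (M1), its payment is a function $\pi:A\to\mathbb R$ of its image, and $T_i\Phi$ minimises $f_i+\pi$ on $S_i\cap A$. Set $\pi=+\infty$ outside the affine space $A$.

The function $\pi$ is convex. To see this, fix $c>0$ and put $q=\frac12\|\cdot\|^2+\pi/c$. The image $z(a)$ obtained by the report $(H_i,c,a)$ attains the supremum defining the conjugate $q^*(a)$. By (M3), it is a continuous selection of $\partial q^*$. Hence $q^*$ is differentiable, with gradient $z(a)$.

The convex function $q^{**}\le q$ has domain $A$, so it has a subgradient $a$ at each $z\in A$. Then $z=z(a)$, and $q(z)=\langle a,z\rangle-q^*(a)\le q^{**}(z)$. Thus $q$ is convex. Letting $c\to0$ in $cq$ shows that $\pi$ is convex.

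Consequently, $T_i\Phi$ is the unique zero of $\nabla f_i+\mathcal N_{S_i}+\partial\pi$. If the outcome is $x$, there is therefore $y_i\in R_i(x)$ with $-y_i\in\partial\pi(T_ix)$. By (M2), any other report of class $i$ whose residual set at $x$ contains $y_i$ gives the same outcome.

Let $G$ consist of the pairs $(x,y)$ for which the reports $(H_i,1,T_ix-y_i)$ give outcome $x$. Replacing reports one at a time shows that the outcome of any profile is a $G$-solution. Making the replacements in the opposite direction shows that every $G$-solution is the outcome. Thus every test instance has exactly one $G$-solution. Condition (M4) gives (W1), and Theorem 4.7(i) applies. ∎

## 6. Traffic Examples

In these examples the operators $T_i$ are fixed. As in Definition 3.2, a rule must work for all regular choices of criteria and lower-level sets.

**Example 6.1 (Exchanging routes between classes).** Suppose that link travel times are separable, continuous and strictly increasing, and that every class minimises travel time. Total link flows are then the same in all equilibria, but class link flows need not be.

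Measure the link flow $z_i$ of class $i$ from one fixed equilibrium. It lies in the space $H_i$ spanned by differences of that class's shortest routes with the same endpoints, and $\sum_iz_i=0$. By Section 5.2, $\kappa$ is the least number of independent route exchanges available between a group of classes and the rest. If all classes share the same $k$ parallel shortest routes, then $\kappa=k-1$. Fixed weights are thus forced with three or more routes, but not with two.

For two classes, a change of sign gives $T_0=T_1=I$. With two routes, no constraints and $F_ix=x-a_i$, the rule (4.6) with $Q=\{0\}$ and $\phi=1$ selects
$$x=\min\Big\{\frac{a_0+a_1}{2},\ \frac{2a_0+a_1}{3}\Big\}.$$
With three routes, apply the same rule in each coordinate of $H=\mathbb R^2$. It accepts $y_0=(1,-1)$, $y_1=(-2,1)$. Take $u=(-2,-3)$, $S_0=S_1=\mathbb Ru$ and $F_0x=F_1x=x/13$. Both $0$ and $u$ are then solutions, although both classes prefer $0$.

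**Example 6.2 (Neighbouring authorities).** Let the authorities be the vertices of a connected graph. Each edge carries one independent flow variable, observed by its two endpoints. Then $\kappa$ is the edge connectivity, so fixed weights are forced exactly when the graph has no bridge. On a ring of at least three authorities, no pair shares more than one variable, yet every well-posed rule is weighted.

**Example 6.3 (Time-dependent flows).** Start from a finite-dimensional structure with $\kappa\ge1$. Replace each space by the corresponding $L^2$ space over a time interval, with $T_i$ acting pointwise. Every quotient in (3.5) becomes infinite-dimensional. When criteria and constraints may couple different times, fixed weights are therefore forced even with two routes.

## 7. Conclusion

Conflicting criteria make the MSBSVIP unsolvable, and some compromise must replace it. Under Assumption A and with $\kappa\ge1$, the weighted problem (3.4) is the only well-posed compromise based on residuals exactly when $\kappa\ge2$. In that case the planner may choose the weights, but cannot adapt them to the flow or to the residuals without losing existence, uniqueness or the acceptance of zero residuals. When $\kappa=1$, other well-posed rules exist. Their complete description is not given here and remains open.
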